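# Local Computation: A Lower Bound Beyond High Girth

Claude

*Autonomous unpublished manuscript*

**Abstract.** How far must the nodes of a network see in order to approximate a minimum vertex cover or a maximum matching? Kuhn, Moscibroda, and Wattenhofer proved that $k$ communication rounds leave an approximation ratio of $\Omega(n^{c/k^2}/k)$. A constant ratio therefore needs $\Omega(\sqrt{\log n/\log\log n})$ rounds. We prove a ratio of $\Omega(n^{c'/k^2}/\log(k+1))$, for a smaller absolute constant $c'>0$. Hence every constant-factor approximation of either problem needs
$$\Omega\Big(\sqrt{\log n/\log\log\log n}\Big)$$
rounds in the LOCAL model, even with randomization and fractional outputs. The round bound improves asymptotically for every ratio $(\log n)^{o(1)}$. Our hard graphs have short cycles, and for vertex cover this is necessary.

## 1 Introduction

A node in a large network usually knows only its surroundings, yet its decisions are judged by their effect on the whole network. Vertex cover is a simple example. Whether an edge is covered can be checked by its two endpoints. Which of them is the better choice may depend on parts of the network that neither can see.

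Kuhn, Moscibroda, and Wattenhofer (KMW) [11] made this difficulty quantitative. Their hard graphs look like trees from every node, which makes it possible to compare views. It also limits the method: on such graphs, a constant approximation can be found within the number of rounds given by their bound.

Can short cycles make the problem harder? We show that they can. We replace every node of a tree-like graph by a high-dimensional grid, and let each edge connect only certain parts of two grids. A large matching survives this operation. However, the paths that reveal whether the matching exists become long.

### 1.1 Model and Notation

**Local computation:** We use the LOCAL model. The network is a simple graph on $n$ nodes with identifiers $1,\dots,n$, and all nodes know $n$. Communication proceeds in synchronous rounds, with no limit on message size or computation.

**Views:** The *view* $\mathcal T_{v,k}$ is the graph rooted at $v$ that is formed by all walks of length at most $k$ from $v$. In a $k$-round algorithm, the output of $v$ is a function of this view, the identifiers in it, and random bits, which may be private or shared.

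**Approximation:** As in [11], outputs must always be feasible. An algorithm has ratio $\alpha$ if its expected value is within a factor $\alpha$ of the optimum, on every $n$-node graph and for every assignment of identifiers.

### 1.2 Problem Definitions

- **Minimum Vertex Cover (MVC):** Choose $c_v\in\{0,1\}$ with $c_u+c_v\ge1$ on every edge $uv$, minimizing $\sum_v c_v$.
- **Maximum Matching (MaxM):** Give every edge a weight in $\{0,1\}$, known to both endpoints, maximizing the total weight. The *load* of a node is the total weight of its edges, and must be at most $1$.

The *fractional* versions allow values in $[0,1]$. We write $\tau$, $\tau^*$ and $\nu$ for the optima of MVC, fractional MVC and MaxM. The endpoints of a maximum matching form a cover, so $\nu\ge\tau/2\ge\tau^*/2$.

### 1.3 Contributions

Our main result (Theorem 9) is that every $k$-round algorithm for MVC, MaxM, or their fractional versions has ratio at least
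$$\frac{n^{c/k^2}}{33\lceil\log_2(k+1)\rceil},$$
where $c>0$ is an absolute constant. Ratio $\alpha$ thus requires
$$\Omega\left(\sqrt{\frac{\log n}{\log(\alpha\log\log n)}}\right)$$
rounds. Section 4 transfers the bound to bipartite graphs and to edge dominating sets. Section 5 shows that, for constant approximations of MVC, graphs of high girth cannot give it.

Our constant $c$ is smaller than the constant in [11]. The gain lies in the denominator, which determines the round complexity for small ratios. For ratios $(\log n)^{\Theta(1)}$ we recover the order of the KMW bound and do not improve it.

## 2 Related Work

**Lower bounds:** KMW prove ratios $\Omega(n^{(1-o(1))/4k^2}/k)$ and $\Omega(\Delta^{1/(k+1)}/k)$, where $\Delta$ is the maximum degree. Coupette and Lenzen [4] simplified the proof. For integral MVC with ratios close to $1$, Göös and Suomela [7] prove an $\Omega(\log n)$ bound. For general constant ratios, recent work [3, 5, 10] still lists the KMW bound as the best known.

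Khoury and Schild proved lower bounds of $\Omega(\sqrt{\log n})$ for maximal matching [9] and $\Omega(\log n/\log\log n)$ for maximal independent set [10]. Neither applies to the approximation problems studied here.

**Upper bounds:** For fixed $\varepsilon>0$, ratio $2+\varepsilon$ can be reached in $O(\log\Delta/\log\log\Delta)$ rounds for MVC [1] and MaxM [2]. The dependence on $\Delta$ is therefore settled. As a function of $n$, Davies-Peck [5] obtains $O(\log n/(\log\log n)^2)$ rounds.

**Techniques:** Hiding degrees by repeatedly adding edges that are cheap to cover is the idea behind the KMW construction. Locally indistinguishable graphs with very different matching numbers were constructed by Kapralov, Mitrović, Norouzi-Fard, and Tardos [8]. Khoury and Schild [10] blow up the nodes of a tree-like skeleton, in their case into cliques. High-dimensional grids occur in streaming lower bounds for matching [6]. Our coupling of a random graph with a branching process follows Norros and Reittu [12]. The new ingredient is the use of grids to delay each level of the construction for many rounds.

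## 3 Local Computation: Lower Bound

**Proof Outline:** We construct two random graphs $G^0$ and $G^1$ on the same node set. The first has a very small vertex cover, and the second has a large matching. The view of a random node has almost the same distribution in both.

Each graph is built over a locally tree-like *skeleton* with labeled edges. A skeleton node becomes a grid. The label of an edge forces a few grid coordinates to lie near one end of their range, either A or B. The two skeletons can be told apart only along paths that switch $t$ times in succession from B to A in some coordinate. Each switch costs more than $R$ steps in the grid, so the graphs look alike for $tR$ rounds.

Each level of the construction adds one term to the size of the small cover. KMW need about $k$ levels for $k$ rounds, which causes their denominator $k$. We need only $t=O(\log k)$ levels.

Section 3.1 defines the clusters of the skeleton and the edge densities between them. Section 3.2 builds the graphs and bounds their optima. Section 3.3 compares views, and Section 3.4 derives the bounds.

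### 3.1 The Cluster Graph

Fix integers $k,\kappa\ge1$ and set
$$t=\lceil\log_2(k+1)\rceil,\qquad R=\lceil k/t\rceil,\qquad p=\frac1{20R},\qquad m=\frac{8\kappa}{p^2},\qquad N=tm .$$
Then $k\le tR\le2k$, and $m$ is an integer.

We start with a single coordinate. It has four *states*, $\Sigma=\{a^+,a^-,b^+,b^-\}$, and the superscript is the *sign* of the state. Let $w(a^\pm)=1\pm p$ and $w(b^\pm)=1$, and let $\pi=w/4$, a probability distribution.

For each *letter* $\ell\in\{0,A,B\}$ we define three $\Sigma\times\Sigma$ matrices $E_\ell,Q_\ell,F_\ell$. A value $z$ in the table means that entry $(\sigma,\sigma')$ is $z/w(\sigma)$ and entry $(\sigma',\sigma)$ is $z/w(\sigma')$. All other entries are zero.

| $\ell$ | $\sigma,\sigma'$ | $E_\ell$ | $Q_\ell$ | $F_\ell$ |
|---|---|---|---|---|
| $0$ | $a^+,a^-$ | $1$ | $1$ | $1-p$ |
| $0$ | $b^+,b^-$ | $1$ | $1$ | $1-2p$ |
| $A$ | $a^+,b^-$ | $2p$ | $2p$ | $2p$ |
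| $B$ | $b^+,b^-$ | $2p$ | $0$ | $0$ |
| $B$ | $b^+,b^+$ | $0$ | $2p$ | $2p$ |
| $B$ | $b^-,b^-$ | $0$ | $2p$ | $0$ |

Call a matrix $P$ *reversible* if $\pi(\sigma)P(\sigma,\sigma')$ is symmetric in $\sigma,\sigma'$. Put $d_0=1+2p$ and $d_A=d_B=2p$. The following facts can be read from the table.

- **(F1)** All nine matrices are reversible.
- **(F2)** $E_\ell$ joins only states of opposite sign.
- **(F3)** $E_\ell$ and $Q_\ell$ have the same row sums, and these are at most $d_\ell$.
- **(F4)** $F_\ell\le Q_\ell$ entrywise. The rows of $F_0+F_A+F_B$ sum to $1$, and those of $F_A+F_B$ sum to at most $2p$.

We extend $\pi,d,E,Q,F$ to strings of states and letters by multiplying over the coordinates. A *type* is a string $\omega\in\Sigma^N$, and a *label* is a string $\lambda\in\{0,A,B\}^N$. Both are cut into $t$ *blocks* of length $m$, written $\omega_1,\dots,\omega_t$ and $\lambda_1,\dots,\lambda_t$. Single coordinates are written $\omega(i)$ and $\lambda(i)$. For a matrix $P$, let $|P|(\omega)$ be the sum of row $\omega$, and let $P(\omega,Z)=\sum_{\omega'\in Z}P(\omega,\omega')$.

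**Definition 1.** Fix $\theta\in\{0,1\}$ and a label $\lambda$. Let $D_j=d_{\lambda_1}\cdots d_{\lambda_j}$, with $D_0=1$. Starting from the $1\times1$ matrix $P_0=\theta$, define matrices $P_j$ on the first $j$ blocks by
$$
\begin{aligned}
P_j(\omega,\omega')={}&P_{j-1}(\omega_{<j},\omega'_{<j})\;Q_{\lambda_j}(\omega_j,\omega'_j)\\
&+\big(D_{j-1}-|P_{j-1}|(\omega_{<j})\big)\,\mathbf 1[\omega_{<j}=\omega'_{<j}]\;E_{\lambda_j}(\omega_j,\omega'_j).
\end{aligned}\tag{1}
$$
The *cluster graph* is the family of matrices $P^\theta_\lambda:=P_t$.

The second term of (1) pads all degrees of the previous level to the same value $D_{j-1}$. Old edges act on the new block by $Q$, and padding edges act on it by $E$.

**Lemma 1.** *The matrix $P^\theta_\lambda$ is nonnegative and reversible, with row sums at most $d_\lambda$. Moreover:*

1. *If $P^0_\lambda(\omega,\omega')>0$, then there is a block in which $\omega$ and $\omega'$ have opposite signs in every coordinate.*
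2. *$P^1_\lambda\ge F_\lambda$ entrywise.*

*Proof.* By (F3), $|P_j|(\omega)=D_{j-1}|Q_{\lambda_j}|(\omega_j)\le D_j$, and also $|P_0|\le D_0$. So all coefficients in (1) are nonnegative. Diagonal matrices are reversible, and so are sums and tensor products of reversible matrices. Reversibility thus follows from (F1).

If $\theta=0$, every nonzero term in the expansion of (1) contains a factor $E_{\lambda_j}$, and (F2) gives the first claim. If $\theta=1$, the expansion contains the term $Q_\lambda$, and (F4) gives the second. ∎

### 3.2 The Lower-Bound Graphs

Set
$$\Lambda=16e^{21pN},\qquad \bar d=\Lambda(1+6p)^N,\qquad \eta=e^{-\kappa}/32 .$$
Let $M$ be the least multiple of $(80R)^N$ that is at least $5^N(\bar d+1)^{2k}/\eta^3$. Every state has probability at least $1/5$, and this probability is a multiple of $1/(80R)$. Hence $M\pi(\omega)$ is an integer for every type $\omega$, and
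$$M\pi(\omega)\ge(\bar d+1)^{2k}/\eta^3.\tag{2}$$

The *skeleton* $S^\theta$ is a random multigraph on $M$ nodes. It has a cluster of $M\pi(\omega)$ nodes of each type $\omega$. Consider two distinct nodes of types $\omega,\omega'$ and a label $\lambda$. The number of edges with label $\lambda$ between these nodes is Poisson with mean
$$\frac{\Lambda P^\theta_\lambda(\omega,\omega')}{M\pi(\omega')},\tag{3}$$
independently over all unordered pairs and labels. By reversibility, (3) is symmetric in the two nodes.

Next we insert the grids. Let
$$Y=Y_0=\{1,\dots,3R\},\qquad Y_A=\{1,\dots,R\},\qquad Y_B=\{2R+1,\dots,3R\}.$$

**Definition 2.** The simple graph $G^\theta$ has a node $(u,y)$ for every skeleton node $u$ and every $y\in Y^N$. Nodes $(u,y)$ and $(v,y')$ are adjacent if some skeleton edge $uv$ has a label $\lambda$ such that
$$|y(i)-y'(i)|\le1\quad\text{and}\quad y(i),y'(i)\in Y_{\lambda(i)}\qquad\text{for all }i.$$

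Both graphs have $n_0=M(3R)^N$ nodes.

**Lemma 2.** *There is an absolute constant $C$ with $\ln n_0\le C\kappa k^2$.*

*Proof.* By the choice of $M$,
$$\ln n_0=O\big(N\ln(2R)+k\ln(\bar d+1)+\kappa\big).$$
We have $N=3200\kappa tR^2$ and $R\le k<2^t$. So the first term is $O(\kappa t^2R^2)=O(\kappa k^2)$. Also $pN=160\kappa tR$, so $\ln(\bar d+1)=O(\kappa k)$. ∎

This lemma is the reason for using $t=\Theta(\log k)$ levels. They compensate for the factor $\ln(2R)$ contributed by the grids.

**Lemma 3.** *Every outcome of $G^0$ satisfies $\tau(G^0)\le te^{-\kappa}n_0$.*

*Proof.* Take all nodes $(u,y)$ for which the type of $u$ has a block whose signs sum to at most $0$. By Lemma 1, these nodes form a vertex cover. Under $\pi$, the signs are independent with mean $p/2$. By Hoeffding's inequality, a given block has nonpositive sum with probability at most $e^{-mp^2/8}=e^{-\kappa}$. There are $t$ blocks. ∎

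**Lemma 4.** $\mathbb E[\tau^*(G^1)]\ge n_0/4$.

*Proof.* We put weights on the edges of $G^1$ so that the loads are concentrated near $1$.

*One coordinate.* Let $\varphi_\ell(\sigma)=|F_\ell|(\sigma)$. Let $\mu_{\sigma,A}$ and $\mu_{\sigma,B}$ be uniform on $Y_A$ and $Y_B$. Define $\mu_{\sigma,0}$ by
$$\sum_{\ell}\varphi_\ell(\sigma)\,\mu_{\sigma,\ell}(z)=\frac1{3R}\qquad\text{for all } z\in Y.\tag{4}$$
By (F4), $\mu_{\sigma,0}$ has total mass $1$. It gives every point mass at least $\frac1{3R}-\frac{2p}{R}\ge\frac7{30R}$. Its distribution function differs from the uniform one by at most $\frac{2p}{1-2p}\le\frac1{9R}$.

The distribution functions of $\mu_{\sigma,0}$ and $\mu_{\sigma',0}$ thus differ by at most $\frac2{9R}$, which is less than the mass of any point. Their quantile coupling therefore moves each point by at most $1$. For the letters $A$ and $B$ we use the identity coupling. In all cases, we have coupled $\mu_{\sigma,\ell}$ and $\mu_{\sigma',\ell}$ on pairs of points of $Y_\ell$ at distance at most $1$.

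*Edge weights.* Consider a skeleton edge $uv$ with label $\lambda$ and endpoint types $\omega,\omega'$. Put
$$x=\frac{F_\lambda(\omega,\omega')}{\Lambda P^1_\lambda(\omega,\omega')} .$$
This is symmetric in $u,v$ by reversibility, and $x\le1/\Lambda$ by Lemma 1. Distribute total weight $(3R)^Nx$ over the pairs $(u,y),(v,y')$ according to the product of the above couplings. Every pair with positive weight is an edge of $G^1$. The contribution to the load of $(u,y)$ is $x\,g_\lambda$, where
$$g_\lambda=\prod_{i=1}^N 3R\,\mu_{\omega(i),\lambda(i)}(y(i)).$$

*Loads.* Fix $(u,y)$. Its load $L$ is a weighted sum of independent Poisson variables with means (3). By (4),
$$\sum_{\lambda,\omega'}F_\lambda(\omega,\omega')\,g_\lambda=1 .$$
The expectation of $L$ is this sum, except that $u$ itself is missing from its own cluster. By (2), $1-\eta\le\mathbb E[L]\le1$. Since $x\le1/\Lambda$,
$$\operatorname{Var}(L)\le\frac1\Lambda\sum_{\lambda,\omega'}F_\lambda(\omega,\omega')\,g_\lambda^2
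=\frac1\Lambda\prod_{i=1}^N\sum_\ell\varphi_\ell(\omega(i))\big(3R\,\mu_{\omega(i),\ell}(y(i))\big)^2 .$$
In each factor, the letter $0$ contributes at most $1/\varphi_0\le1+3p$, by (4). The other two letters contribute at most $9\cdot2p$ together. Thus $\operatorname{Var}(L)\le e^{21pN}/\Lambda=1/16$, and
$$\mathbb E[(L-1)_+]\le\tfrac12\,\mathbb E\big|L-\mathbb E[L]\big|\le\tfrac18 .$$

*Covers.* Let $c$ be any fractional cover. Summing its constraints with our edge weights gives $\sum_zc_zL_z\ge\frac12\sum_zL_z$. As $c_zL_z\le c_z+(L_z-1)_+$, we get
$$\tau^*(G^1)\ge\sum_z\Big(\tfrac12L_z-(L_z-1)_+\Big).$$
The expectation of the right side is at least $n_0\big(\frac{1-\eta}2-\frac18\big)\ge n_0/4$. ∎

### 3.3 Equality of Views

The matrices $E$ and $Q$ differ only in whether the letter $B$ exchanges $b^+$ and $b^-$. These two states behave differently only under the letter $A$. A difference created by a $B$ therefore stays hidden until an $A$ occurs in the same coordinate. At that point, the padding in (1) turns it into a hidden difference in the next block.

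For $1\le r\le t$ and a set $U$ of coordinates of block $r$, write $\omega\equiv_{r,U}\tilde\omega$ if the following two conditions hold:

- The types agree in all blocks after $r$.
- They agree in block $r$ once $b^+$ and $b^-$ are identified in the coordinates of $U$.

Blocks before $r$ are unrestricted. Let $B(\lambda_r)$ be the set of coordinates in which $\lambda_r$ has the letter $B$.

**Lemma 5.** *Suppose that $\lambda_r$ has no letter $A$ in $U$. Let $U'=U\cup B(\lambda_r)$, and let $Z$ be a class of $\equiv_{r,U'}$. Then $P^\theta_\lambda(\omega,Z)$ is independent of $\theta$ and depends on $\omega$ only through its $\equiv_{r,U}$-class.*

*Proof.* We prove the statement for $P_j$ by induction on $j=r,\dots,t$, restricting both relations to the first $j$ blocks.

Let $j=r$. The class $Z$ restricts only block $r$, to a product set $Z_r$. For a coordinate in $U'$, the corresponding factor of $Z_r$ contains both or neither of $b^+,b^-$. Since $B(\lambda_r)\subseteq U'$, the table gives $E_{\lambda_r}(\omega_r,Z_r)=Q_{\lambda_r}(\omega_r,Z_r)$. Summing (1) over $Z$ yields
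$$P_r(\omega,Z)=D_{r-1}\,Q_{\lambda_r}(\omega_r,Z_r).$$
This involves neither $\theta$ nor the earlier blocks. In a coordinate of $U$ the letter is $0$ or $B$. For these letters, rows $b^+$ and $b^-$ of $Q$ are supported on $\{b^+,b^-\}$ and have equal sums. Exchanging $b^+$ and $b^-$ in such a coordinate of $\omega_r$ therefore leaves the value unchanged.

Let $j>r$. Now $Z=Z'\times\{z\}$ for a class $Z'$ on the first $j-1$ blocks, and
$$
\begin{aligned}
P_j(\omega,Z)={}&P_{j-1}(\omega_{<j},Z')\,Q_{\lambda_j}(\omega_j,z)\\
&+\big(D_{j-1}-|P_{j-1}|(\omega_{<j})\big)\,\mathbf 1[\omega_{<j}\in Z']\,E_{\lambda_j}(\omega_j,z).
\end{aligned}
$$
By induction, $P_{j-1}(\omega_{<j},Z')$ has the claimed invariance. So does $|P_{j-1}|(\omega_{<j})$, which is its sum over all classes $Z'$. The indicator is invariant because $U\subseteq U'$. Finally, $\omega_j$ is determined by the class of $\omega$. ∎

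We follow the hidden difference along a path with a finite automaton.

**Definition 3.** Read a sequence of labels, starting from the pair $(r,U)=(1,\emptyset)$. On reading $\lambda$:

1. If $\lambda_r$ has no $A$ in $U$, move to $(r,\,U\cup B(\lambda_r))$.
2. Otherwise, if $r<t$, move to $(r+1,\,B(\lambda_{r+1}))$.
3. Otherwise, reject.

To *prune* a rooted tree with labeled edges, delete every node whose path from the root is rejected, and forget all types. The edge labels are kept.

Let $\mathcal B^\theta$ be the following random tree, cut off at depth $k$. The type of the root is drawn from $\pi$. For each $\lambda$ and $\omega'$, a node of type $\omega$ has a Poisson number of children of type $\omega'$ joined by label $\lambda$. These numbers are independent and have means $\Lambda P^\theta_\lambda(\omega,\omega')$.

**Lemma 6.** *After pruning, $\mathcal B^0$ and $\mathcal B^1$ have the same distribution.*

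*Proof.* Consider the tree of depth $h$ grown from a root of type $\omega$ and pruned with starting pair $(r,U)$. We show by induction on $h$ that its distribution is independent of $\theta$ and depends on $\omega$ only through its $\equiv_{r,U}$-class. This is trivial for $h=0$.

Let $\lambda$ be a label that takes $(r,U)$ to $(r',U')$, and let $Z$ be a class of $\equiv_{r',U'}$. The number of children with label $\lambda$ and type in $Z$ is Poisson with mean $\Lambda P^\theta_\lambda(\omega,Z)$. These numbers are independent over all $(\lambda,Z)$.

Each mean has the required invariance. In case 1 of Definition 3, this is Lemma 5. In case 2, apply Lemma 5 to $(r+1,\emptyset)$, noting that $\omega\equiv_{r,U}\tilde\omega$ implies $\omega\equiv_{r+1,\emptyset}\tilde\omega$.

Given the children, their pruned subtrees are independent. By induction, the distribution of each depends only on $(r',U')$ and $Z$. This completes the induction. The lemma follows because the root type has distribution $\pi$ in both trees. ∎

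The next lemma shows that an algorithm cannot reach the deleted part. Here, parallel skeleton edges count as a cycle.

**Lemma 7.** *Suppose that the view $\mathcal T_{u,k}$ in the skeleton is a tree. Then the view of $(u,y)$ of radius $k$ in $G^\theta$ is determined, up to isomorphism, by $y$ and the pruned tree.*

*Proof.* A walk of length at most $k$ from $(u,y)$ projects to a walk in $\mathcal T_{u,k}$. Suppose that it reaches a deleted node $v$. Number the edges of the tree path from $u$ to $v$, and let $s_1<s_2<\cdots$ be the steps at which the walk first crosses them.

The path is rejected, so there are indices
$$i_1<j_1\le i_2<j_2\le\dots\le i_t<j_t$$
such that edge $i_r$ has the letter $B$ and edge $j_r$ has the letter $A$ in a common coordinate of block $r$. This grid coordinate is at least $2R+1$ at step $s_{i_r}$ and at most $R$ at step $s_{j_r}$. It changes by at most $1$ per step, so $s_{j_r}-s_{i_r}>R$. Summing over $r$, the walk is longer than $tR\ge k$, a contradiction.

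All walks of length at most $k$ thus stay over the pruned tree. Definition 2 determines these walks from $y$ and the labels. ∎

**Theorem 8.** *Draw $G^\theta$ and a uniformly random node $z$ of it. The distributions of the isomorphism class of $\mathcal T_{z,k}$ for $\theta=0$ and $\theta=1$ have total variation distance at most $e^{-\kappa}/8$.*

*Proof.* We couple the view of a uniformly random skeleton node with $\mathcal B^\theta$. Mark each tree node with an independent, uniformly random skeleton node of its type. The mark of the root is uniform on the skeleton. For a tree node marked $u$, the numbers of children with mark $v$ and label $\lambda$ are independent Poisson variables with means (3).

Process the tree nodes of depth less than $k$ in breadth-first order, stopping once a mark has been repeated. When processing a node marked $u$, use its children to define the skeleton edges between $u$ and all other skeleton nodes not yet processed. At the end, sample all remaining pairs independently. Each pair is sampled once, from fresh variables with means (3), so the result is distributed as $S^\theta$. If all marks in the tree are distinct, the view of the root in the skeleton is exactly $\mathcal B^\theta$.

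By Lemma 1, the expected number of children of any node is at most $\Lambda\sum_\lambda d_\lambda=\bar d$. By Markov's inequality, the tree has more than $(\bar d+1)^k/\eta$ nodes with probability at most $\eta$. Given a tree of at most this size, (2) and a union bound show that two marks coincide with probability at most $\eta$.

The coupling thus fails with probability at most $2\eta$ for each $\theta$. The grid position of $z$ is uniform and independent of the skeleton. By Lemmas 6 and 7, the total variation distance is at most $4\eta=e^{-\kappa}/8$. ∎

### 3.4 Analysis

**Theorem 9.** *There is an absolute constant $c>0$ such that for all $n\ge2$ and $k\ge1$, every possibly randomized $k$-round algorithm for MVC, MaxM, or their fractional versions on $n$-node graphs has approximation ratio at least*
$$\frac{n^{c/k^2}}{33\lceil\log_2(k+1)\rceil}.$$

*Proof.* Let $c=1/C$, with $C$ from Lemma 2, and let $\kappa=\lfloor c\ln n/k^2\rfloor$. If $\kappa=0$, the claimed bound is less than $1$. Otherwise $n_0\le n$. Pad $G^\theta$ with isolated nodes to size $n$, and assign the identifiers by a uniformly random permutation.

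Consider an algorithm with ratio $\alpha$. By the *value* of a node we mean $c_v$ for a cover and the load for a matching. Its expectation over the identifiers and random bits lies in $[0,1]$ and depends only on the isomorphism class of the view. Let $h_\theta$ be the expected value of a random node of $G^\theta$, excluding the padding. By Theorem 8,
$$|h_0-h_1|\le e^{-\kappa}/8 .$$

For vertex cover, feasibility on $G^1$ and Lemma 4 give $h_1\ge1/4$, so $h_0\ge1/8$. By Lemma 3, $h_0\le\alpha te^{-\kappa}$. Hence $\alpha\ge e^\kappa/(8t)$.

For matching, the loads in $G^0$ sum to at most $2\tau(G^0)$. So $h_0\le2te^{-\kappa}$, and therefore $h_1\le3te^{-\kappa}$. The expected weight of the output on $G^1$ is thus at most $\frac32te^{-\kappa}n_0$. By Lemma 4, $\mathbb E[\nu(G^1)]\ge n_0/8$. Hence $\alpha\ge e^\kappa/(12t)$.

The theorem follows from $e^\kappa\ge n^{c/k^2}/e$ and $12e<33$. ∎

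**Theorem 10.** *Every possibly randomized $\alpha$-approximation algorithm for MVC, MaxM, or their fractional versions requires*
$$\Omega\left(\sqrt{\frac{\log n}{\log(\alpha\log\log n)}}\right)$$
*rounds, where running times are counted as at least $1$. For constant $\alpha$, this is $\Omega(\sqrt{\log n/\log\log\log n})$.*

*Proof.* We may assume $k\le\sqrt{\log n}$, so that $t=O(\log\log n)$. Theorem 9 gives $k^2\ge c\ln n/\ln(33\alpha t)$. ∎

## 4 Locality-Preserving Reductions

Two standard reductions extend the bound. The second is the one used in [11] for dominating sets.

**Corollary 11.** *Theorem 10 also holds on bipartite graphs in which every node knows its side.*

*Proof.* Any graph $G$ can simulate an algorithm on its bipartite double cover without extra rounds. By König's theorem, the integral and fractional optima of the double cover agree. They equal twice the fractional optimum of $G$. Averaging the outputs of the two copies of each node or edge thus gives a fractional solution for $G$ with the same ratio. The number of nodes only doubles, and one isolated node adjusts its parity. ∎

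**Corollary 12.** *Theorem 10 also holds for minimum edge dominating set, that is, for finding a smallest set of edges that shares an endpoint with every edge.*

*Proof.* A maximum matching is an edge dominating set, so the optimum is at most $\nu\le\tau$. The endpoints of any edge dominating set form a vertex cover. An $\alpha$-approximation therefore yields a $2\alpha$-approximation of MVC. ∎

## 5 Local Computation: An Upper Bound for High Girth

The short cycles inside our graphs cannot be avoided. This is a direct consequence of the algorithm of Bar-Yehuda, Censor-Hillel, and Schwartzman [1]. For fixed $\varepsilon>0$, it deterministically computes a $(2+\varepsilon)$-approximate vertex cover in $O(\log\Delta/\log\log\Delta)$ rounds.

**Theorem 13.** *Let $g=\lceil\sqrt{\log n/\log\log n}\,\rceil$. On $n$-node graphs of girth greater than $2g$, a $5$-approximation of MVC can be computed deterministically in $O(g)$ rounds.*

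*Proof.* Let $\rho=n^{1/g}+1$. Every subgraph on $s$ nodes has at most $\rho s$ edges. Otherwise, it contains a subgraph of minimum degree greater than $\rho$. By the girth assumption, a breadth-first tree of depth $g$ in that subgraph has more than $(\rho-1)^g=n$ nodes, which is impossible.

Let $H$ be the set of nodes of degree greater than $2\rho$, and let $K$ be a minimum vertex cover. All edges at $H\setminus K$ end in $K$, so
$$2\rho\,|H\setminus K|\le\rho\,\big(|H\setminus K|+|K|\big).$$
Hence $|H|\le2\tau$. Put $H$ into the cover and run the algorithm of [1] with ratio at most $3$ on the remaining graph. This takes $O(\log\rho/\log\log\rho)=O(g)$ rounds. ∎

By Theorems 10 and 13, a $5$-approximation of MVC is asymptotically harder on general graphs than on graphs of this girth.

## 6 Conclusions & Future Work

**Lower Bounds:** The KMW bound is not tight in $n$ for constant approximation ratios. The grids allow one level of a recursive construction to hide information for many rounds, so far fewer levels are needed.

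**Future Work:** The remaining factor $\log\log\log n$ comes from balancing two costs. Fewer levels require larger grids, while more levels enlarge the optimal cover. It would be interesting to remove this factor and reach $\Omega(\sqrt{\log n})$. The polynomial gap to the upper bound $O(\log n/(\log\log n)^2)$ of [5] remains open, as does any asymptotic improvement for ratios $(\log n)^{\Theta(1)}$.
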